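# THE AMOUNT OF COST BIAS NEEDED IN BAYESIAN ADAPTIVE CONTROL OF RECURRENT MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study Bayesian self-tuning control of countable Markov chains with time-averaged cost and no identifiability condition. The transition laws are Lipschitz, in Hellinger distance, in a parameter from a compact metric space. Return cycles have uniformly bounded second moments of length and cost. We replace the global cost-biased minimization of Borkar and Mundra by the cheapest of $K_n$ posterior draws. Under conditions on the growth of $K_n$, the metric entropy and the local prior mass, a series test describes where almost sure optimality can fail. For the parameter set $[0,1]^m$, the uniform prior and nondecreasing $K_n$ with $K_{2n}=O(K_n)$, the scheme is optimal at every parameter of every model if and only if $\sum K_nn^{-m/2}=\infty$. If the series converges, no other prior, and no other rule that inflates the posterior by at most $K_n$, has this property. For Lipschitz log-likelihoods we also find the exact threshold for a class of infinite-dimensional priors.

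2020 *Mathematics Subject Classification*: 93E35, 90C40, 62F15.
*Key words and phrases*: Bayesian adaptive control, cost bias, posterior sampling, time-averaged cost, exceptional set.

**I. Introduction.** A self-tuning controller acts as if its current parameter estimate were correct. Mandl [16] proved that this is optimal for the time-averaged cost under an identifiability condition. Without that condition the controller may settle on a poor control whose data never contradict the estimate [5]. Kumar and Becker [14] removed the difficulty by biasing the estimate towards parameters with low optimal cost. See [3] for countable chains and [17] for regret bounds in the finite case.

Borkar and Mundra [4] gave a Bayesian version. They minimize the optimal cost over all parameters whose posterior density with respect to the prior is at least $1/n$. Their Theorem 4.1 gives almost sure optimality when the true parameter is in the support of the prior. It assumes a compact parameter set in $\mathbb R^m$, Lipschitz log-likelihoods and a stability condition. They point out that the optimal cost must be known in advance on the whole parameter set, and they ask for an on-line substitute. Di Masi and Stettner [6] avoid cost bias by forcing or randomizing the control.

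Much of the later Bayesian work follows Thompson [19] in drawing the estimate from the posterior. Gopalan and Mannor [9] draw once per return cycle of a finite chain. They obtain logarithmic regret, assuming among other things that the posterior probability of the optimal control stays bounded below on typical paths. Other guarantees concern countable model classes [15], or hold when the parameter is itself drawn from the prior [1], [12]. Optimism has been added through several draws [2], [20], posterior quantiles [13] and exponential tilting [22]. To our knowledge, none of this work determines how much bias a general prior needs for almost sure optimality.

We address that question. In the $n$th return cycle we draw $K_n$ parameters from the posterior and use the one with the least optimal cost. We assume throughout that cycles have uniformly bounded second moments and that the transition laws are Lipschitz in Hellinger distance. The results are as follows.

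(a) Suppose that log-likelihoods are Lipschitz, as in [4]. For every prior on any compact metric space, some $K_n=e^{o(n)}$ gives almost sure optimality at every point of the support (Theorem 4.2). Thus the conclusion of [4] needs neither finite dimension nor global minimization.

(b) Call a set $F$ thin if $\sum_nK_n\int e^{-cn\,\mathrm{dist}(\theta,F)^2}\mu_0(d\theta)<\infty$ for some $c$, where $\mu_0$ is the prior. Under growth conditions on $K_n$ and the metric entropy, failure among parameters with enough local prior mass is confined to countably many thin sets (Theorem 4.1). Conversely, each thin set is a set of failure in some model, for every rule that inflates the posterior by at most $K_n$ (Theorem 5.1). For nonatomic priors, polynomial local mass and $K_{2n}=O(K_n)$, we characterize the sets on which the scheme can fail (Theorem 5.2).

(c) On $[0,1]^m$ with the uniform prior, $K_n=\lceil n^\kappa\rceil$, $\kappa\ge0$, works for all models and parameters exactly when $\kappa\ge m/2-1$. Now suppose that log-likelihoods are Lipschitz, the growth conditions hold, and $-\ln\mu_0(\text{ball of radius }r)\asymp r^{-q}$ at the true parameter. Then the exact condition is $\limsup n^{-q/(q+2)}\ln K_n=\infty$ (Corollaries 5.1 and 5.2).

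Section II sets out the scheme and the hypotheses. Section III shows that the average cost converges, whether or not its limit is optimal. Section IV identifies the limit, and Section V proves the converses.

As to implementation, the scheme evaluates the optimal cost at only $K_n$ points in cycle $n$, and it needs no stored table. It does require exact posterior draws. For large $m$ it is expensive, and Section V shows that this cannot be avoided within the class of rules considered. Schemes with forcing lie outside that class. We do not treat regret rates or the diffusions of [4].

**II. The control scheme.** Let $X_t$, $t\ge0$, be a controlled Markov chain on a finite or countable set $S$, with $X_0=1$. Its actions $u_t$ lie in a Polish space $D$. The transition probabilities $p(i,j,u,\theta)$ and the cost $k(i,u)\ge0$ are Borel. The parameter $\theta$ lies in a compact metric space $(A,\rho)$, with closed balls $B(\theta,r)$ and prior $\mu_0$. A Borel map $\nu:A\times S\to D$ assigns a stationary control $\nu(\eta,\cdot)$ to each $\eta\in A$. We use the following terminology.

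(1) *Cycles.* A cycle is a path from state 1 up to the first return to 1. Its length is $T$ and its total cost is $C$. Its law under the parameter $\theta$ and the control $\nu(\eta,\cdot)$ is $Q_\theta^\eta$. Put
$$J(\theta,\eta)=Q^\eta_\theta(C)/Q^\eta_\theta(T),\qquad \beta(\theta)=J(\theta,\theta),$$
where $Q(f)$ denotes expectation.

(2) *Rules.* The $n$th cycle $Y_n$, of length $T_n$ and cost $C_n$, is run with the control $\nu(\eta_n,\cdot)$. Let $\mathcal F_n=\sigma(\eta_i,Y_i,\ i\le n)$. The posterior is
$$\mu_n(d\theta)\propto\prod_{i\le n}Q^{\eta_i}_\theta(\{Y_i\})\,\mu_0(d\theta),$$
with $\mu_n=\mu_0$ if the normalizing constant vanishes. A rule specifies the conditional law $\pi_n$ of $\eta_n$ given $\mathcal F_{n-1}$. We write $P_\theta$ and $E_\theta$ for the resulting law and expectation. The rule is *optimal at* $\theta$ if
$$\frac1t\sum_{s<t}k(X_s,u_s)\to\beta(\theta)\qquad P_\theta\text{-a.s.}$$

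(3) *Sequences.* $\{K_n\}$ is always a nondecreasing sequence of positive integers. It is *doubling* if $K_{2n}=O(K_n)$. It is *moderate* if $\ln K_n=O(n^\alpha)$ for some $\alpha<1$. Doubling sequences are moderate.

(4) *Bias.* A rule has *bias at most* $K_n$ if $\pi_n\le K_n\mu_{n-1}$ for every $n$ and every history. It is *moderate* if this holds for some moderate sequence. It has *bias at least* $K_n$ if, for all $b<b'$, there is an $n_0$ such that
$$K_n\,\mu_{n-1}(G)\,\pi_n(O)\le\mu_{n-1}(O)\,\pi_n(G),\qquad O=\{\beta\ge b'\},\tag{2.1}$$
for $n\ge n_0$, every history and every Borel $G\subset\{\beta\le b\}$. Such a rule multiplies the posterior odds of cheap against expensive parameters by at least $K_n$. If both bounds hold, the bias is *exactly* $K_n$.

(5) *Thin sets.* A nonempty set $F\subset A$ is *thin* for $\{K_n\}$ if, for some $c>0$,
$$\sum_nK_n\int e^{-cn\rho(\theta,F)^2}\mu_0(d\theta)<\infty.\tag{2.2}$$
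Closures and finite unions of thin sets are thin, and the closure of a thin set is $\mu_0$-null.

Our scheme, the *$K_n$-draw rule*, takes $K_n$ independent draws from $\mu_{n-1}$. It lets $\eta_n$ be the first of them with the least value of $\beta$. Its bias is exactly $K_n$. The upper bound is a union bound, and (2.1) follows from
$$\pi_n(O)=\mu_{n-1}(O)^{K_n},\qquad \pi_n(G)\ge K_n\mu_{n-1}(G)\mu_{n-1}(O)^{K_n-1}.$$
Another example, in the spirit of [14] and [22], is $\pi_n\propto e^{-\lambda_n\beta}\mu_{n-1}$ with $\lambda_n>0$. It satisfies $\pi_n\le e^{\lambda_n\sup\beta}\mu_{n-1}$, and it has bias at least $K_n$ whenever $\ln K_n=o(\lambda_n)$.

A *model* is a collection $(S,D,p,k,\nu)$ satisfying the next three assumptions.

Assumption A1. For some $M\ge1$ and all $\theta,\eta$, the return to 1 is certain and $Q_\theta^\eta(T^2+C^2)\le M^2$.

Assumption A2. The control $\nu(\theta,\cdot)$ is optimal under $\theta$. We use only the consequence $\beta(\theta)\le J(\theta,\eta)$ for all $\eta$.

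Assumption A3. For some $L_0>0$ and all $i,u,\theta,\theta'$,
$$\sum_j\Big(\sqrt{p(i,j,u,\theta)}-\sqrt{p(i,j,u,\theta')}\Big)^2\le L_0^2\rho(\theta,\theta')^2.$$

The model is *log-Lipschitz* if, in addition, $p(i,j,u,\theta)\le e^{L_0\rho(\theta,\theta')}p(i,j,u,\theta')$ always holds. This inequality by itself implies A3. Some results also need the following.

Condition C. For some $q>0$ and all small $r$, the space $A$ can be covered by at most $\exp(r^{-q})$ sets of diameter at most $r$.

This holds for every compact subset of $\mathbb R^m$. Finally, $\theta$ is *regular* if, for some $d>0$ and all small $r$, either
$$\mu_0(B(\theta,r))\ge r^d,\tag{2.3}$$
or the model is log-Lipschitz and
$$\mu_0(B(\theta,r))\ge\exp(-r^{-d}).\tag{2.4}$$

The chains of [4] are log-Lipschitz models if $k$ is bounded by a polynomial in the Lyapunov function $\omega$ used there. This growth restriction is not stated in [4]. We read Assumption A1 of [4] as holding for every possible true parameter, and the bound on the jumps of $\omega$ as conditional on the past, as in [11]. The log-Lipschitz property is then part of that assumption, and A2 is Lemma 2.1 of [4].

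To check our A1, put $V=e^{\lambda\omega}$ with $\lambda$ small. By [11], the closed-loop kernels satisfy $PV\le\varrho V+b$ with $\varrho<1$, uniformly in $\theta,\eta$. By irreducibility and compactness, state 1 is hit from the finite set $\{V\le2b/(1-\varrho)^2\}$ within some $N$ steps, with uniformly positive probability. As in [10], for small $c>0$ the $N$-step kernel killed at 1 then maps $1+cV$ to at most a fixed fraction of itself. Hence $T$ has a uniformly geometric tail. Since $EV(X_t)$ is uniformly bounded, so is
$$\|C\|_2\le\sum_t\|k(X_t,u_t)\|_4\,P(T>t)^{1/4}.$$
Any other initial state is handled by waiting for the first visit to 1.

Our assumptions also allow infinitely many successors of a state, supports that depend on $\theta$, and return times without exponential moments.

Let $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. The affinity $\int\sqrt{dP\,dP'}$ equals $1-H^2/2$. By Cauchy–Schwarz,
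$$|P(f)-P'(f)|\le H(P,P')\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big).\tag{2.5}$$

LEMMA 2.1. *In every model there are $L,L_1>0$ with the following properties. Here $\rho=\rho(\theta,\theta')$, and $W$ is any $\mathcal F_n$-measurable variable with values in $[0,1]$.*

(a) *On $\mathcal F_n$ we have $H(P_\theta,P_{\theta'})\le L\rho\sqrt n$. Hence $|E_\theta W-E_{\theta'}W|\le L\rho\sqrt n$.*

(b) *The functions $J(\cdot,\eta)$ and $\beta$ are $L_1$-Lipschitz, with values in $[0,M]$.*

(c) *In a log-Lipschitz model, $E_{\theta'}W\ge1/s$ implies $E_\theta W\ge2^{-s}\exp(-sL^2n\rho^2)$.*

Proof. (a) Fix $\eta$ and put $\delta=L_0^2\rho^2/2$. The entrywise geometric mean of the two transition matrices has row sums in $[1-\delta,1]$. Run it from 1 until the first return. By Cauchy–Schwarz, the mass still running at time $t$ is at most $\frac12[Q^\eta_\theta(T>t)+Q^\eta_{\theta'}(T>t)]$. At most a fraction $\delta$ of it is lost in the next step. So the affinity of the two cycle laws is at least $1-\delta M$.

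The rule does not depend on the true parameter. Successive conditioning therefore gives affinity at least $1-n\delta M$ on $\mathcal F_n$. Take $L\ge L_0\sqrt M$, and apply (2.5) to $W-\frac12$.

(b) Since $T\ge1$, we have $0\le J\le M$. The function $f=C-J(\theta',\eta)T$ has $L^2$ norm at most $2M^2$ under both cycle laws. Thus
$$|J(\theta,\eta)-J(\theta',\eta)|\le|Q^\eta_\theta(f)-Q^\eta_{\theta'}(f)|\le4M^2L\rho.$$
Also $\beta=\min_\eta J(\cdot,\eta)$.

(c) For one transition, let $z=\ln(p_\theta/p_{\theta'})$. The Kullback–Leibler divergence is $\sum p_{\theta'}(e^z-1-z)$, which is $O(\rho^2)$ uniformly. The expected number of transitions in $n$ cycles is at most $Mn$. After enlarging $L$, the divergence of $P_{\theta'}$ from $P_\theta$ on $\mathcal F_n$ is therefore at most $L^2n\rho^2$. By data processing it is at least $E_{\theta'}W\,\ln(1/E_\theta W)-\ln2$. ∎

LEMMA 2.2. *Let $\{K_n\}$ be doubling, and let $c,\delta>0$ be arbitrary. Then (2.2) is equivalent to*
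$$\sum_nK_n\,\mu_0\{\theta:\rho(\theta,F)\le\delta n^{-1/2}\}<\infty.\tag{2.6}$$

Proof. One direction follows from $I\{t\le\delta n^{-1/2}\}\le e^{c\delta^2}e^{-cnt^2}$. For the other, let $\Psi(x)=\sum_{n\le x}K_n$. Then $\Psi(2x)\le c_0\Psi(x)$ for $x\ge1$ and some constant $c_0$. For $t>0$ put $x=\max(1,\delta^2/t^2)$. Splitting the sum at the points $2^lx$ gives
$$\sum_nK_ne^{-cnt^2}\le\Psi(x)\Big(1+\sum_{l\ge0}c_0^{l+1}e^{-c\delta^22^l}\Big).$$
Put $t=\rho(\theta,F)$, which is positive $\mu_0$-a.e. under (2.6), and integrate. ∎

**III. Asymptotic behaviour of the sampled estimates.** Fix a model and a true parameter $\theta_0\in\operatorname{supp}\mu_0$. Probabilities in this section refer to $P_{\theta_0}$. Put
$$\Lambda_n(\theta)=\prod_{i\le n}\frac{Q_\theta^{\eta_i}(\{Y_i\})}{Q_{\theta_0}^{\eta_i}(\{Y_i\})},\qquad w_n(U)=\int_U\Lambda_n\,d\mu_0,\qquad\Gamma_n=w_n(A).$$
The function $\Lambda_n$ is continuous and equals 1 at $\theta_0$. Hence $\Gamma_n>0$ and $\mu_n=w_n/\Gamma_n$. We write
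$$\beta_n=\beta(\eta_n),\qquad J_n=J(\theta_0,\eta_n)$$
for the cost promised by the $n$th estimate and the true cost of its control. By A2, $J_n\ge\beta(\theta_0)$.

We use repeatedly the strong law for martingale differences with bounded conditional variances. It gives $T_1+\dots+T_n\le2Mn$ for large $n$. In a log-Lipschitz model, therefore, almost surely for large $n$,
$$\Lambda_n(\theta)\ge\exp\big(-2ML_0n\rho(\theta,\theta_0)\big),\qquad\theta\in A.\tag{3.1}$$

The first lemma is a prior-mass bound of the kind used in [8].

LEMMA 3.1. *If $\theta_0$ is regular, there is $\alpha<1$ such that almost surely $\min_{i\le n}\Gamma_i\ge\exp(-n^\alpha)$ for large $n$.*

Proof. Since every $\Gamma_i$ is positive, it suffices to bound $\Gamma_n$ for large $n$. In case (2.4), integrate (3.1) over the ball of radius $n^{-1/(d+1)}$. This gives $-\ln\Gamma_n\le(1+2ML_0)n^{d/(d+1)}$.

In case (2.3), let $\mu'_n$ be the prior conditioned on $B(\theta_0,n^{-2})$. By Lemma 2.1(a),
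$$E\int(1-\sqrt{\Lambda_n})^2\,d\mu'_n\le L^2n^{-3}.$$
So the integral is eventually at most $1/4$. The triangle inequality in $L^2(\mu_n')$ gives $\int\Lambda_n\,d\mu_n'\ge1/4$. Thus $\Gamma_n\ge n^{-2d}/4$. ∎

Say that $\eta$ *$\varepsilon$-refutes* a Borel set $U$ if $J(\theta,\eta)-J(\theta_0,\eta)$ is at least $\varepsilon$ for all $\theta\in U$, or at most $-\varepsilon$ for all $\theta\in U$. By continuity in $\theta$, this is a Borel condition on $\eta$. Let $R_n(U,\varepsilon)$ count the indices $i\le n$ for which $\eta_i$ does so. The next proof adapts the square-root martingale method of Walker [21].

LEMMA 3.2. *Let $a=1/(32M^4)$, and suppose that $\pi_n\le K\mu_{n-1}$. Then, for $x,g>0$,*
$$P\big(\eta_n\in U,\ R_{n-1}(U,\varepsilon)\ge x,\ \Gamma_{n-1}\ge g\big)\le Kg^{-1/2}e^{-a\varepsilon^2x}.$$

Proof. Suppose that $w_{i-1}(U)>0$. Given $\mathcal F_{i-1}$ and $\eta_i=\eta$, the mean of $\sqrt{w_i(U)/w_{i-1}(U)}$ is the affinity between $Q_{\theta_0}^\eta$ and a mixture $\bar Q$ of the laws $Q_\theta^\eta$, $\theta\in U$. It is therefore at most 1.

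Let $f=C-J(\theta_0,\eta)T$, so that $Q_{\theta_0}^\eta(f)=0$. If $\eta$ $\varepsilon$-refutes $U$, then $|\bar Q(f)|\ge\varepsilon$. By (2.5) the Hellinger distance is then at least $\varepsilon/(4M^2)$, and the affinity is at most $e^{-a\varepsilon^2}$.

It follows that $e^{a\varepsilon^2R_i(U,\varepsilon)}\sqrt{w_i(U)}$ is a supermartingale with mean at most 1. To finish, use
$$\pi_n(U)\le K\mu_{n-1}(U)\le K\sqrt{w_{n-1}(U)/\Gamma_{n-1}}.\qquad∎$$

LEMMA 3.3. *Almost surely, if $\frac1n\sum_{i\le n}|J_i-\ell|\to0$ for some $\ell$, then the time-averaged cost converges to $\ell$.*

Proof. The strong law gives $\sum_{i\le n}(C_i-J_iT_i)=o(n)$. For every integer $v\ge1$ it also gives
$$\limsup_n\frac1n\sum_{i\le n}T_iI\{T_i>v\}\le M^2/v.$$
Now $|J_i-\ell|T_i\le v|J_i-\ell|+MT_iI\{T_i>v\}$. Letting $v\to\infty$, we obtain $\sum_{i\le n}(C_i-\ell T_i)=o(n)$. Since $T_i\ge1$, the claim holds at the ends of cycles. By A1 and Borel–Cantelli, $T_n+C_n=o(n)$, which covers the intermediate times. ∎

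THEOREM 3.1. *Assume Condition C. Let $\theta_0$ be regular and the rule moderate. Then almost surely the time-averaged cost converges to $\ell=\limsup\beta_n$. Moreover $\ell\ge\beta(\theta_0)$ and*
$$\frac1n\sum_{i\le n}|\beta_i-\ell|\to0.\tag{3.2}$$

Proof. Choose $\alpha\in(0,1)$ so that Lemma 3.1 holds and, for large $n$, $\pi_i\le\exp(n^\alpha)\mu_{i-1}$ for all $i\le n$. Put
$$\varepsilon_n=(\ln n)^{-1/(2q)},\qquad x_n=8n^\alpha/(a\varepsilon_n^2).$$
By Condition C, there is a Borel partition $\mathcal U_n$ of $A$ into $n^{o(1)}$ cells of diameter at most $\varepsilon_n/(2L_1)$.

Apply Lemma 3.2 to each cycle $i\le n$ and each cell, with $\varepsilon=\varepsilon_n/2$, $x=x_n$ and $g=\exp(-n^\alpha)$. The bounds add up to at most $n|\mathcal U_n|\exp(-n^\alpha/2)$, which is summable. So almost surely, for large $n$,
$$i\le n,\quad\eta_i\in U\in\mathcal U_n\quad\Longrightarrow\quad R_{i-1}(U,\varepsilon_n/2)<x_n.\tag{3.3}$$

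Fix $\gamma\in(\alpha,1)$. We draw two consequences for large $n$. First, if $\eta_i\in U$, then $|J(\theta,\eta_i)-\beta_i|\le\varepsilon_n/2$ for all $\theta\in U$. Thus $|J_i-\beta_i|>\varepsilon_n$ implies that $\eta_i$ $(\varepsilon_n/2)$-refutes its own cell. Apply (3.3) to the last such index in each cell to get
$$\#\{i\le n:|J_i-\beta_i|>\varepsilon_n\}\le|\mathcal U_n|(x_n+1)\le n^\gamma.\tag{3.4}$$

Second, let $U$ be the cell of $\eta_n$. For $\theta\in U$ and any $i$, Assumption A2 gives $J(\theta,\eta_i)\ge\beta(\theta)\ge\beta_n-\varepsilon_n/2$. So every $\eta_i$ with $J_i<\beta_n-\varepsilon_n$ $(\varepsilon_n/2)$-refutes $U$. By (3.3) there are fewer than $x_n$ such indices $i<n$. Together with (3.4) this gives
$$\#\{i<n:\beta_i<\beta_n-2\varepsilon_n\}\le2n^\gamma.\tag{3.5}$$

Choose $\zeta>1$ with $\zeta^2\gamma<1$. For large $j$ put
$$n_j=\lfloor\exp(\zeta^j)\rfloor,\qquad h_j=\max\{\beta_n:n_{j-1}<n\le n_j\}.$$
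Apply (3.5) at an index attaining $h_{j+1}$. All but $2n_{j+1}^\gamma=o(n_{j-1})$ of the indices $i\le n_j$ satisfy
$$\beta_i\ge h_{j+1}-2\varepsilon_{n_j}.\tag{3.6}$$
For large $j$, one of these indices lies in $(n_{j-1},n_j]$. Hence $h_{j+1}\le h_j+2\varepsilon_{n_j}$. Since $\sum_j\varepsilon_{n_j}<\infty$, the sequence $h_j$ converges, and its limit is $\ell=\limsup\beta_n$.

For $n_{j-1}<n\le n_j$, inequality (3.6) holds for all but $o(n)$ indices $i\le n$. This proves (3.2). By (3.4), the same limit holds with $J_i$ in place of $\beta_i$. Hence $\ell\ge\beta(\theta_0)$, and Lemma 3.3 completes the proof. ∎

Remark 1. By (3.2), a failure of optimality is permanent: the estimates are too expensive in almost all cycles, on every large time scale. This is what allows a series test in the next section.

**IV. Asymptotic optimality of the scheme.** Fix $b,\varepsilon,v>0$ and a Borel set $G\subset\{\beta\le b\}$. Let $O=\{\beta\ge b+\varepsilon\}$, and put
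$$\chi_i=I\{\eta_i\in G\},\qquad Z_n=\sum_{i\le n}\chi_i(C_i-bT_i),\qquad\sigma=\inf\{n:Z_n>v\}.$$
Thus $\sigma$ is a sequential test of the claim that the controls from $G$ cost less than $b$. It is used only in the analysis. The next lemma combines Wald's argument with an exchange of the true and sampled parameters, a device familiar from [18].

LEMMA 4.1. *If the rule has bias at least $K_n$, then*
$$\sum_nK_n\int_GP_\theta(\eta_n\in O,\ \sigma\ge n)\,\mu_0(d\theta)<\infty.$$

Proof. Let $\theta\in O$ and $x=E_\theta\sum_{i\le\sigma\wedge n}\chi_i$. Given $\mathcal F_{i-1}$ and $\eta_i$, the mean of $C_i-bT_i$ is at least $\varepsilon$, by A2. Hence $E_\theta Z_{\sigma\wedge n}\ge\varepsilon x$. On the other hand,
$$Z_{\sigma\wedge n}\le v+\Big(\sum_{i\le\sigma\wedge n}\chi_iC_i^2\Big)^{1/2}.$$
Therefore $\varepsilon x\le v+M\sqrt x$, and so $x\le2v/\varepsilon+M^2/\varepsilon^2$. Letting $n\to\infty$,
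$$\sum_nP_\theta(\eta_n\in G,\ \sigma\ge n)\le2v/\varepsilon+M^2/\varepsilon^2,\qquad\theta\in O.\tag{4.1}$$

Now draw the parameter from $\mu_0$, and let $\bar E$ denote expectation under the joint law. Given $\mathcal F_{n-1}$, the parameter and $\eta_n$ are independent, with laws $\mu_{n-1}$ and $\pi_n$. Also $\{\sigma\ge n\}\in\mathcal F_{n-1}$. For $n\ge n_0$, (2.1) gives
$$\begin{aligned}K_n\int_GP_\theta(\eta_n\in O,\sigma\ge n)\,\mu_0(d\theta)&=\bar E\big[K_n\mu_{n-1}(G)\pi_n(O);\ \sigma\ge n\big]\\&\le\bar E\big[\mu_{n-1}(O)\pi_n(G);\ \sigma\ge n\big]\\&=\int_OP_\theta(\eta_n\in G,\sigma\ge n)\,\mu_0(d\theta).\end{aligned}$$
Sum over $n$ and use (4.1). ∎

Define
$$W_j=2^{-j}\sum_{2^j\le n<2^{j+1}}I\{\eta_n\in O,\ \sigma\ge n\}.$$

LEMMA 4.2. *Let the rule have bias at least $K_n$. Suppose that either $\{K_n\}$ is doubling, or $\{K_n\}$ is moderate and the model is log-Lipschitz. Let $G=B(z,2r)\subset\{\beta\le b\}$ with $r>0$, and let $s\ge1$. Then the set*
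$$F=\{\theta'\in B(z,r):E_{\theta'}W_j\ge1/s\text{ for all }j\ge s\}$$
*is empty or thin.*

Proof. Assume $F\ne\emptyset$. Lemma 4.1 gives
$$\sum_j2^jK_{2^j}\int_GE_\theta W_j\,\mu_0(d\theta)<\infty.\tag{4.2}$$
Let $j\ge s$ and $2^{j-1}<n\le2^j$. Then $K_n\le K_{2^j}$, and $W_j$ is $\mathcal F_{4n}$-measurable.

In the doubling case, Lemma 2.1(a) gives $E_\theta W_j\ge1/(2s)$ whenever $\rho(\theta,F)\le n^{-1/2}/(4sL)$. For large $n$, all such $\theta$ lie in $G$. Thus (4.2) implies (2.6), and Lemma 2.2 applies.

In the log-Lipschitz case, Lemma 2.1(c) gives
$$E_\theta W_j\ge2^{-s}\exp\big(-4sL^2n\rho(\theta,F)^2\big).$$
So (4.2) bounds the part of (2.2) over $G$, with $c=4sL^2$. Outside $G$ we have $\rho(\theta,F)\ge r$. That part converges because $\{K_n\}$ is moderate. ∎

THEOREM 4.1. *Assume Condition C. Suppose that either $\{K_n\}$ is doubling, or $\{K_n\}$ is moderate and the model is log-Lipschitz. Consider any moderate rule with bias at least $K_n$, such as the $K_n$-draw rule. The regular parameters at which it is not optimal are contained in a countable union of thin sets. In particular, it is optimal at every regular $\theta_0$ for which*
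$$\sum_nK_n\int e^{-cn\rho(\theta,\theta_0)^2}\mu_0(d\theta)=\infty\qquad\text{for all }c>0.\tag{4.3}$$

Proof. Restrict $b,\varepsilon,r$ to the positive rationals, $v,s$ to the positive integers, and $z$ to a countable dense subset of $A$. Lemma 4.2 then yields countably many sets $F$. We show that they cover every regular $\theta_0$ at which the rule is not optimal.

By Theorem 3.1, $P_{\theta_0}(\ell>\beta(\theta_0))>0$. Choose $b,\varepsilon$ with
$$\beta(\theta_0)\le b-2\varepsilon,\qquad P_{\theta_0}(\ell>b+\varepsilon)>0.$$
Choose $r\le\varepsilon/(6L_1)$ and $z$ with $\theta_0\in B(z,r)$. For $\eta\in G=B(z,2r)$, Lemma 2.1(b) gives $\beta(\eta)\le b$ and
$$J(\theta_0,\eta)\le\beta(\theta_0)+2L_1\rho(\theta_0,\eta)\le b-\varepsilon.$$

We claim that $\sup_nZ_n<\infty$ $P_{\theta_0}$-a.s. Put $N_n=\sum_{i\le n}\chi_i$. If $N_n$ stays bounded, then $Z_n$ is eventually constant. For the other case, let $\Delta_i$ be $C_i-bT_i$ minus its mean given $\mathcal F_{i-1}$ and $\eta_i$. The martingale $\sum_{i\le n}\chi_i\Delta_i/\max(N_i,1)$ is bounded in $L^2$. Kronecker's lemma gives $\limsup Z_n/N_n\le-\varepsilon$ on $\{N_n\to\infty\}$. This proves the claim.

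Hence, for some $v$, the event $\{\ell>b+\varepsilon,\ \sigma=\infty\}$ has positive probability. On this event $W_j\to1$, by (3.2). Fatou's lemma gives $\liminf E_{\theta_0}W_j>0$. So $\theta_0\in F$ for some $s$.

Finally, a point satisfying (4.3) belongs to no thin set. ∎

COROLLARY 4.1. *Let $A\subset\mathbb R^m$, and suppose that $\mu_0(B(\theta,r))\ge c_1r^m$ for some $c_1>0$, all $\theta\in A$ and all $r\le1$. Use the $K_n$-draw rule in any model.*

(a) *If $\{K_n\}$ is doubling and $\sum K_nn^{-m/2}=\infty$, the rule is optimal at every parameter.*

(b) *If $K_n=\lceil n^\kappa\rceil$ with $0\le\kappa<m/2-1$, it is optimal outside a set of packing dimension at most $m-2-2\kappa$.*

Proof. Every point is regular. In (a), Lemma 2.2 shows that there are no thin sets.

In (b), let $F$ be thin. By (2.6) and monotonicity, $\mu_0\{\rho(\cdot,F)\le r\}=O(r^{2+2\kappa})$. So there are at most $O(r^{2+2\kappa-m})$ disjoint balls of radius $r$ centred in $F$. This bounds the upper box dimension of $F$. Packing dimension is countably stable and does not exceed upper box dimension [7]. ∎

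Every compact $A\subset\mathbb R^m$ carries such a prior. Take the image of the uniform law on a large cube under a Borel nearest-point map. Any other prior can be mixed with it.

For log-Lipschitz models, a larger bias removes the need for regularity and for Condition C.

THEOREM 4.2. *Let $\mu_0$ be any prior on any compact metric space $(A,\rho)$. There is a sequence $K_n=e^{o(n)}$, depending only on $(A,\rho,\mu_0)$, with the following property. In every log-Lipschitz model, every rule with bias exactly $K_n$ is optimal at every $\theta_0\in\operatorname{supp}\mu_0$.*

Proof. By compactness, $\psi(r)=\inf\{\mu_0(B(\theta,r)):\theta\in\operatorname{supp}\mu_0\}$ is positive for $r>0$. Choose $r_n\to0$ with $r_n\ge n^{-1/2}$ and $\psi(r_n)\ge e^{-nr_n}$ for large $n$. Put
$$K_n=\max_{i\le n}\lceil\exp(i\sqrt{r_i})\rceil,\qquad g_n=\exp\big(-(1+2ML_0)nr_n\big).$$
By (3.1), almost surely $\Gamma_{n-1}\ge w_{n-1}(B(\theta_0,r_n))\ge g_n$ for large $n$.

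Fix $\varepsilon>0$. Apply (2.1) with $G=\{\beta\le\beta(\theta_0)+\varepsilon\}$ and $O=\{\beta\ge\beta(\theta_0)+2\varepsilon\}$. For large $n$ it gives $\pi_n(O)\le\Gamma_{n-1}/(K_ng_n)$. The nonnegative supermartingale $\Gamma_n$ is almost surely bounded, and $K_ng_n\ge\exp(n^{3/4}/2)$ eventually. By the conditional Borel–Cantelli lemma, $\eta_n\in O$ only finitely often. Thus $\limsup\beta_n\le\beta(\theta_0)$.

Next take a finite Borel partition $\mathcal U$ of $A$ into cells of diameter at most $\varepsilon/(2L_1)$, and let $\delta>0$. Apply Lemma 3.2 with $\varepsilon/2$, $x=\delta n$ and $g=g_n$. The bounds are summable. So for large $n$, the cell of $\eta_n$ has been $(\varepsilon/2)$-refuted fewer than $\delta n$ times before cycle $n$. As in (3.4),
$$\#\{i\le n:|J_i-\beta_i|>\varepsilon\}\le|\mathcal U|\delta n+O(1).$$
Let $\delta\to0$ and then $\varepsilon\to0$. This gives $\frac1n\sum_{i\le n}|J_i-\beta_i|\to0$. Since $J_i\ge\beta(\theta_0)$, Lemma 3.3 applies with $\ell=\beta(\theta_0)$. ∎

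**V. Necessity of the bias.** The models in this section have $S=\{1,2,3\}$. From state 1, action $u$ leads to 2 with probability $g_u(\theta)$, and otherwise to 3. States 2 and 3 lead back to 1. The costs are $k(1,u)=c_u$, $k(2,\cdot)=1$ and $k(3,\cdot)=0$. So A1 holds, and the average cost of action $u$ is $(c_u+g_u(\theta))/2$.

In these models a poor action produces data that cannot distinguish the truth from a set of pessimistic parameters. This is the closed-loop obstruction of [5]. Zhang [22] uses it to delay posterior sampling for a long finite time. Here the delay is infinite.

THEOREM 5.1. *Let $F$ be thin for $\{K_n\}$, and let $0<\delta<1$. There is a model with two actions and the following property. For every $\theta_0\in F$ and every rule with bias at most $K_n$, with $P_{\theta_0}$-probability at least $1-\delta$, a strictly suboptimal action is used in every cycle. If (2.2) holds with $K_n\ln^4(n+2)$ in place of $K_n$, the model can be taken log-Lipschitz.*

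Proof. For the first assertion put $\phi(x)=x^2/2$ and $l_n=1$. For the second put $\phi(x)=1/2+x/4$ and $l_n=\ln^4(n+2)$. Write $t=\rho(\theta,F)$. For $r>0$, to be chosen, set
$$f=\min\{t/r,\,(2-t/r)^+\},\qquad g_1=\phi(f),\qquad g_2=\phi(\min\{t/r,1\}),$$
and let $c_1=\phi(1)-\phi(1/2)$, $c_2=0$.

Both models satisfy A3, and the second is log-Lipschitz. Action 2 is strictly better on $U=\{t<3r/2\}$, and action 1 is optimal elsewhere. Define $\nu$ accordingly. We have $f\ge t/(3r)$ on $U$, and $f=0$ on $F\cup\{t\ge2r\}$.

Let $\theta_0\in F$, and suppose that only action 1 is used in the first $n-1$ cycles. We claim that
$$\Lambda_{n-1}(\theta)\le\Xi_n\,l_n\,e^{-nf^2/24}.\tag{5.1}$$
Here $\Xi_n$ is $\mathcal F_{n-1}$-measurable, and $\sup_n\Xi_n$ is almost surely finite, with a law independent of $r$, $\theta_0$ and the rule.

In the first model state 2 is never visited. So $\Lambda_{n-1}=(1-f^2/2)^{n-1}$, and we may take $\Xi_n=2$.

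In the second model, let $\xi_i=1$ if cycle $i$ visits state 2, and $\xi_i=-1$ otherwise. Under $P_{\theta_0}$ these are independent fair signs. Put $\Sigma_n=\sum_{i<n}\xi_i$ and $x=f/2$. Since $\ln(1+y)\le y-y^2/3$ for $|y|\le1/2$,
$$\ln\Lambda_{n-1}\le x\Sigma_n-\frac{(n-1)x^2}{3}\le\frac{3\Sigma_n^2}{2n}-\frac{nx^2}{6}+\frac1{12}.$$
Take $\Xi_n=2\exp(3\Sigma_n^2/(2n))/l_n$. This sequence is almost surely bounded, by the law of the iterated logarithm. The claim follows.

Choose $h$ with $P_{\theta_0}(\sup\Xi_n>h)\le\delta/2$. While only action 1 has been used, $\Gamma_{n-1}\ge\mu_0(t\ge2r)$. Sum over the first cycle in which action 2 is used, and apply $\pi_n(U)\le K_n\mu_{n-1}(U)$ and (5.1). The probability that action 2 is ever used is at most
$$\frac\delta2+\frac h{\mu_0(t\ge2r)}\sum_nK_nl_n\int\exp\Big(-\frac{nt^2}{216r^2}\Big)\,d\mu_0.$$
Recall that $\mu_0(t=0)=0$. As $r\to0$, the denominator tends to 1, and the series tends to 0 by dominated convergence. Choose $r$ small. ∎

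For the $K_n$-draw rule, the countable unions in Theorem 4.1 also occur.

THEOREM 5.2. *Assume Condition C. Let $\mu_0$ be nonatomic and $\{K_n\}$ doubling, and let $\mathcal E$ be a nonempty set of points satisfying (2.3). There is a model in which the $K_n$-draw rule is optimal at no point of $\mathcal E$ if and only if $\mathcal E$ is contained in a countable union of thin sets.*

Proof. Necessity is Theorem 4.1. For sufficiency, let $\mathcal E\subset\bigcup_iF_i$, where the $F_i$ are closed, thin and increasing.

Their union is null, so there is $z\in\operatorname{supp}\mu_0$ outside it. Since $\mu_0$ is nonatomic, $z$ is not isolated in the support. Put $r_0=1$. Choose $z_i\in\operatorname{supp}\mu_0$ so that $r_i=\rho(z_i,z)$ satisfies
$$0<r_i\le\tfrac1{10}\min\{r_{i-1},\,\rho(z,F_i)\}.$$
Let $O_i=B(z_i,r_i/10)$ and $D=\{1,2,\dots,\infty\}$. Set
$$c_i=1-r_i^2/10,\qquad g_i(\theta)=\tfrac12\min\{1,\rho(\theta,F_i\cup O_i)\}^2,$$
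and define $c_\infty,g_\infty$ as the limits of these sequences. Then A3 holds and an optimal action always exists. Let $\nu$ select the least one.

Let $\theta\in O_i$, so that $c_i+g_i(\theta)=c_i<1$. For $l>i$ we have $c_l+g_l(\theta)\ge c_{i+1}>c_i$. For $l<i$ we have $\rho(\theta,F_l\cup O_l)\ge r_l/2$, and hence $c_l+g_l(\theta)>1$.

The functions $g_l$ are uniformly Lipschitz. So action $i$ is the only optimal action on $O_i^+=\{\rho(\cdot,O_i)<t_i\}$, for some $t_i>0$. Outside $O_i^+$ we have $g_i\ge c'\rho(\cdot,F_i)^2$, for some $c'>0$ depending on $i$.

Now let $\theta_0\in F_{i-1}$, with $i\ge2$. At $\theta_0$, action $i$ is strictly worse than action $i-1$, and $g_i(\theta_0)=0$. As long as only action $i$ is used, $\mu_{n-1}$ is the deterministic measure proportional to $(1-g_i)^{n-1}\mu_0$. Its mass $y_n$ outside $O_i^+$ is less than 1, and
$$y_n\le\frac2{\mu_0(O_i)}\int e^{-c'n\rho(\theta,F_i)^2}\mu_0(d\theta).$$
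By Lemma 2.2, $\sum K_ny_n<\infty$. Action $i$ is therefore used forever with probability at least $\prod_n(1-y_n)^{K_n}>0$. ∎

COROLLARY 5.1. *Let $A=[0,1]^m$ and let $\{K_n\}$ be doubling.*

(a) *If $\sum K_nn^{-m/2}=\infty$, the $K_n$-draw rule with the uniform prior is optimal at every parameter of every model.*

(b) *If the series converges, then for every prior there are a model and a parameter at which no rule with bias at most $K_n$ is optimal. The model can be taken log-Lipschitz if $\sum K_nn^{-m/2}\ln^4n<\infty$.*

Proof. Part (a) is Corollary 4.1(a). For (b), any prior satisfies
$$\int_A\int e^{-n|\theta-\theta_0|^2}\mu_0(d\theta)\,d\theta_0\le(\pi/n)^{m/2}.$$
So $\{\theta_0\}$ is thin for Lebesgue-almost every $\theta_0$. The same holds with the logarithmic factor when the second series converges. Apply Theorem 5.1. ∎

In particular, the exponent $m/2-1$ is sharp already for log-Lipschitz models with three states and two actions. So is the dimension bound in Corollary 4.1(b). Indeed, under the uniform prior, every nonempty set of upper box dimension less than $m-2-2\kappa$ satisfies the stronger hypothesis of Theorem 5.1.

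COROLLARY 5.2. *Assume Condition C, and let $\{K_n\}$ be moderate. Suppose that for some $q,c_1,c_2>0$ and all small $r$,*
$$c_1r^{-q}\le-\ln\mu_0(B(\theta_0,r))\le c_2r^{-q}.\tag{5.2}$$
*If $\limsup n^{-q/(q+2)}\ln K_n=\infty$, the $K_n$-draw rule is optimal at $\theta_0$ in every log-Lipschitz model. Otherwise there is a log-Lipschitz model in which no rule with bias at most $K_n$ is optimal at $\theta_0$.*

Proof. The point $\theta_0$ satisfies (2.4). For every $r>0$,
$$e^{-cnr^2}\mu_0(B(\theta_0,r))\le\int e^{-cn\rho(\theta,\theta_0)^2}\mu_0(d\theta)\le\mu_0(B(\theta_0,r))+e^{-cnr^2}.$$
Put $r=\delta n^{-1/(q+2)}$. If the upper limit is infinite, take $\delta=1$. The lower bound shows that the terms of (4.3) are unbounded for each $c$, so Theorem 4.1 applies.

If it is finite, choose $\delta$ small and then $c$ large. The upper bound makes (2.2) converge for $F=\{\theta_0\}$, even with the factor $\ln^4(n+2)$. So Theorem 5.1 applies. ∎

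Remark 2. An example is $A=\prod_{i\ge1}[0,i^{-1/q}]$, with the supremum metric and independent uniform coordinates. It could describe a queue with a separate unknown service parameter at each queue length. The mass of every ball of radius $r$ lies between $\prod_i\min(1,ri^{1/q})$ and $\prod_i\min(1,2ri^{1/q})$. Stirling's formula gives (5.2) uniformly in $\theta_0$, and a packing argument then gives Condition C.
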